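# Non-Adaptive Stochastic Knapsack with Correlated Values: An Adaptivity Gap Between $e$ and $2e$

Claude

*Autonomous unpublished manuscript*

## Abstract

Dean, Goemans and Vondrák showed that a fixed ordering of the items earns at least $1/7$ of the adaptive optimum in the stochastic knapsack problem, provided that values are deterministic and insertions cannot be cancelled. We remove both provisos and lower the constant. Items remain independent of one another, but the value of an item may be arbitrarily correlated with its size, and policies may be allowed to cancel items, without resuming them. We prove that the adaptivity gap in this model lies between $e$ and $2e<5.44$. The earlier upper bounds were $8$ without cancellation and $16$ with it. For explicitly given finite distributions, a randomized polynomial-time algorithm achieves the factor $2e+\epsilon$.

For deterministic values without cancellation, we also obtain the factor $7$ with a single set of items that is paid only if all of it fits. The best earlier factor for such sets was $8.47$. No factor below $2e$ is possible for them, and $2e$ is the exact limit as mean sizes tend to zero. The upper bounds use Samuels' inequality, recently proved by Ling.

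## 1. Introduction

In the stochastic knapsack problem, $n$ items with independent random sizes are inserted one at a time into a knapsack of capacity 1. The size of an item is revealed by inserting it, and the item pays its value if it fits. An *adaptive* policy may use what it has seen to choose the next item, whereas a *non-adaptive* policy follows a list prepared in advance. The *adaptivity gap* is the worst-case ratio between the optimal expected values of the two kinds of policy. The main theorem of Dean, Goemans and Vondrák [4] bounds this gap by $7$ when values are deterministic.

The problem models jobs of uncertain length that share one machine and one deadline. In that application, what a job is worth often depends on how long it turns out to take, and a job that runs too long can often be abandoned. Either feature defeats the analysis of [4], which summarizes a size distribution by its truncated mean (see [8]). We ask how well a prepared list performs when both features are present.

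### 1.1. Outline of Results

We strengthen the theorem of [4] in two directions. Our main result weakens its hypotheses and improves its constant. A second result keeps its hypotheses and its constant but uses a more restricted policy.

- In Section 3 we bound the optimal adaptive policy by a linear relaxation. At each time, it accounts separately for the items that have finished and for the one item that may still be running.

- In Section 4 we round this relaxation and prove that the adaptivity gap is at most $2e$ for correlated values, with or without cancellation (Theorem 1). For explicitly given finite distributions, this yields a randomized $(2e+\epsilon)$-approximation in time polynomial in the binary input length and $1/\epsilon$.

- In Section 5 we show that the gap with correlated values is at least $e$ (Theorem 2). Theorem 1 is therefore within a factor of two of the truth.

- In Section 6 we return to deterministic values without cancellation and consider the *fixed set* model, in which one set is chosen and is paid only if all of it fits. A greedy rule earns $1/7$ of the adaptive optimum (Theorem 3). The gap of this model is at least $2e$, and it tends to $2e$ as the mean truncated sizes tend to zero (Theorem 4).

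For lists with deterministic values and no cancellation, the journal version [5] of [4] already gives the factor $4$. We do not improve that special case.

### 1.2. Literature Review

Correlated values and cancellation were first approximated within a constant factor by Gupta, Krishnaswamy, Molinaro and Ravi [8], whose work is the closest to ours. They solve a time-indexed linear program, give each item a random start time, sort by these times and apply Markov's inequality. This gives the factor $8$. Their algorithm skips late items, but its analysis does not depend on that. With cancellation, they split the values into two parts and lose $8$ on each, for a factor of $16$. We know of no better published bounds for non-adaptive policies in these models. Our algorithm follows their scheme of sampling and sorting, with different constraints, sampling probabilities and analysis.

Better ratios are known for algorithms that are themselves adaptive. For deterministic values, the factor $5+\epsilon$ of [4] was reduced to $3+\epsilon$ [5], $8/3+\epsilon$ [3] and $2+\epsilon$ [2]. Ma [13] obtains $2+\epsilon$ with correlation and cancellation from a time-indexed relaxation. Li and Yuan [11] obtain $1+\epsilon$ with a slightly enlarged knapsack. None of these results bounds the adaptivity gap.

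The fixed set model was introduced in [4] with the factor $9.5$. Barak and Talgam-Cohen [1] reduced this to about $8.47$. For small items they obtain $8$ in the limit, and they approach $2e$ with a policy that inspects the knapsack repeatedly. Theorem 4 shows that these inspections are unnecessary for that factor. They also prove a lower bound of $1+1/e$ on the ordinary adaptivity gap, and a lower bound of $2$ for fixed sets against adaptive policies that lose everything on overflow. Our fixed set example borrows their device of perturbing Bernoulli sizes by small amounts.

Two further ingredients come from elsewhere. The first is the inequality conjectured by Samuels [15] and proved in a recent preprint of Ling [12], shortly after the proofs of Feige's conjecture [7, 14]. Han and Nie [9] prove a refinement of it. The second is the damping of sampling probabilities by an exponential factor, which is familiar from contention resolution [6, 10]. Here we damp an item according to how much it obstructs the others.

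## 2. Preliminaries

Item $i\in[n]$ has a nonnegative size $s_i$ and a nonnegative value $v_i$ with $\mathbf E[v_i]<\infty$. The pairs $(s_i,v_i)$ are independent, and each has an arbitrary known joint distribution. We refer to the capacity used so far as the *time*.

Each insertion has a *cutoff* $\tau$. Without cancellation $\tau=\infty$, and with cancellation any $\tau\in[0,\infty]$ may be chosen. The item occupies $\min\{s_i,\tau\}$ and cannot be inserted again. If it starts at time $u$, it earns in expectation
$$g_i(u,\tau)=\mathbf E\big[v_i\,\mathbf 1\{s_i\le\tau,\ u+s_i\le 1\}\big].$$
This is nonincreasing in $u$ and vanishes for $u>1$. A running item reveals only that it has not yet finished, so nothing is lost by fixing its cutoff when it starts.

An adaptive policy chooses each item and cutoff from the outcomes observed so far. A non-adaptive policy is a list of distinct items with preset cutoffs, and it never skips an entry. We write $ADAPT$ and $NONADAPT$ for the suprema of their expected values. Cancellation is available to both kinds of policy or to neither.

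We use one outside result.

**Samuels' inequality** (Ling [12, Theorem 1.1]). *Let $Z_1,\dots,Z_n$ be independent nonnegative random variables with means $m_1\le\dots\le m_n$, where $\sum_j m_j<1$. Then*
$$\Pr\Big[\sum_j Z_j<1\Big]\ \ge\ \min_{1\le i\le n}\ \prod_{j\ge i}\Big(1-\frac{m_j}{1-\sum_{k<i}m_k}\Big).\tag{1}$$

When the means leave enough room, the minimum is the first product.

**Lemma 1.** *If independent nonnegative variables $Z_j$ have means $m_j$ with $\sum_j m_j+\max_j m_j\le1$, then $\Pr[\sum_j Z_j<1]\ge\prod_j(1-m_j)$.*

*Proof.* Sort the means and let $M$ be their sum. We may assume $M>0$, and then $M<1$. Fix $i$ and put $d=\sum_{k<i}m_k$. For $j\ge i$ we have $1-d-m_j\ge M-d>0$, so
$$\frac{1-m_j}{1-m_j/(1-d)}=1+\frac{d\,m_j}{1-d-m_j}\le\exp\Big(\frac{d\,m_j}{M-d}\Big).$$
Multiplying over $j\ge i$ shows that the $i$-th product in (1) is at least $e^{-d}\prod_{j\ge i}(1-m_j)$. Finally, $e^{-d}\ge\prod_{k<i}(1-m_k)$. $\square$

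## 3. A relaxation of the optimal adaptive policy

Fix $\epsilon>0$. A *plan* is a finite collection of *slots*. Slot $q$ consists of an item $i_q$, a time $t_q\in[0,1]$, a permitted cutoff $\tau_q$ and a weight $x_q\ge0$. The cutoff may be random, independently of all sizes and values. Put
$$d_q=\min\{s_{i_q},\tau_q\},\qquad g_q=\mathbf E[g_{i_q}(t_q,\tau_q)].$$
The *value* of the plan is $\sum_q x_qg_q$.

We need a measure of how much a slot obstructs an item that is due to start at time $t\ge t_q$. Say that $q$ *overruns* $t$ if $t_q+d_q>(1+\epsilon)t$, and define
$$Z_{q,t}=\begin{cases}1&\text{if $q$ overruns $t$,}\\ \min\{d_q/t,\,1\}&\text{otherwise,}\end{cases}$$
with $0/0=0$. Let
$$o_q(t)=\Pr[q\text{ overruns }t],\qquad b_q(t)=\mathbf E[Z_{q,t}],\qquad f_q(t)=b_q(t)-o_q(t).$$
For each outcome, $Z_{q,t}$ lies in $[0,1]$ and is nonincreasing in $t\ge t_q$. Hence the same is true of $b_q(t)$.

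A plan is *feasible* if, for every item $i$ and every slot time $t$,
$$\sum_{q:\,i_q=i}x_q\le1,\qquad \sum_{q:\,t_q\le t}x_q\,o_q(t)\le1,\qquad \sum_{q:\,t_q\le t}x_q\,f_q(t)\le1+2\epsilon.\tag{2}$$
The relaxation of [8] has a single constraint at each time, which plays the role of the sum of the last two. Keeping them apart will allow us to use Lemma 1.

**Lemma 2.** *The supremum of the values of feasible plans is at least $ADAPT$.*

*Proof.* Fix an adaptive policy, which we may assume stops once the time exceeds 1. For an integer $J\ge0$, consider the grid
$$G=\{0\}\cup\{(1+\epsilon)^{-j}:0\le j\le J\}.$$
Suppose that item $i$ is inserted at a time $u\in\{0\}\cup[(1+\epsilon)^{-J},1]$. We *record* this insertion in the slot $q=(i,t_q)$, where $t_q$ is the largest grid point not exceeding $u$. Thus $t_q\le u\le(1+\epsilon)t_q$. Let $x_q$ be the probability that an insertion is recorded in $q$, and give $\tau_q$ the conditional distribution of its cutoff. Slots of weight zero may be given any permitted cutoff.

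Whether, when and with which cutoff the policy inserts $i$ is independent of $(s_i,v_i)$. So, given that an insertion is recorded in $q$, the space it occupies is distributed as $d_q$. Its expected earnings are at most $g_q$, because $u\ge t_q$.

The first constraint in (2) is immediate. For the other two, fix $t\in G$ and one execution, and consider the insertions recorded in slots with $t_q\le t$. All of them start by time $(1+\epsilon)t$. One that overruns $t$ ends after that time, so it is the last of them. Hence at most one overruns $t$. Each of the others ends by
$$u+d_q\le t_q+\epsilon t+d_q\le(1+2\epsilon)t,$$
so together they occupy at most $(1+2\epsilon)t$. Taking expectations gives both constraints. For $t=0$, the third holds because $f_q(0)=0$.

The insertions that are not recorded earn at most
$$\sum_i\mathbf E[v_i]\,\Pr\big[i\text{ is inserted at a time in }(0,(1+\epsilon)^{-J})\big],$$
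which tends to $0$ as $J\to\infty$. $\square$

## 4. The non-adaptive algorithm

Fix a feasible plan and set $\gamma=1/(2+4\epsilon)$. For each item $i$ define
$$A_i(t)=\gamma\sum_{q:\,i_q=i,\ t_q\le t}x_q\,b_q(t).$$
By (2), at every slot time $t$,
$$A_i(t)\le\tfrac12,\qquad \sum_iA_i(t)\le\gamma(2+2\epsilon)\le1.\tag{3}$$

**The algorithm.** Each item $i$ independently picks at most one of its slots. It picks slot $q$ with probability
$$y_q=\gamma\,x_q\,e^{-A_i(t_q)},$$
and then draws its cutoff from the distribution of $\tau_q$. These probabilities sum to at most $\gamma$ for each item. List the items that picked a slot in order of slot time, breaking ties by index.

The exponential factor limits the harm that any one item can do, as the next lemma shows. The item will recover this factor in the final bound, because it never obstructs itself.

**Lemma 3.** *For every item $j$ and time $t$,*
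$$\sum_{q:\,i_q=j,\ t_q\le t}y_q\,b_q(t)\le1-e^{-A_j(t)}.$$

*Proof.* Number these slots $q_1,q_2,\dots$ in nondecreasing order of time, and let $\alpha_r=\gamma x_{q_r}b_{q_r}(t)$. The $\alpha_r$ sum to $A_j(t)$. Since each $b_q$ is nonincreasing and $t_{q_r}\le t$, we have $A_j(t_{q_r})\ge\alpha_1+\dots+\alpha_r$. The left side is therefore at most
$$\sum_r\alpha_re^{-(\alpha_1+\dots+\alpha_r)}\le\int_0^{A_j(t)}e^{-z}\,dz=1-e^{-A_j(t)}.\qquad\square$$

**Lemma 4.** *Given that item $i$ picks slot $q$, it starts by time $t_q$ with probability at least $e^{A_i(t_q)-1}$.*

*Proof.* Write $t=t_q$. Throughout the proof, $j$ ranges over the items other than $i$. If $j$ picks a slot $q'$ with $t_{q'}\le t$, let $Z_j=Z_{q',t}$, and say that $j$ overruns if $q'$ overruns $t$. Otherwise let $Z_j=0$. These outcomes are independent across items and independent of the choice of $i$.

If $\sum_jZ_j<1$, then every item $j$ listed before $i$ occupies exactly $tZ_j$, so $i$ starts by time $t$. It suffices to bound the probability of this event.

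Let $m_j=\mathbf E[Z_j]$, let $o_j$ be the probability that $j$ overruns, and let $f_j=m_j-o_j$. Lemma 3, together with (2) and (3), gives
$$1-m_j\ge e^{-A_j(t)}\ge e^{-1/2},\qquad\sum_jf_j\le\gamma(1+2\epsilon)=\tfrac12.\tag{4}$$

Condition on the event that no $j$ overruns, which has probability $\prod_j(1-o_j)>0$. The $Z_j$ remain independent, and their means become
$$\nu_j=\frac{f_j}{1-o_j}=\frac{f_j}{1-m_j+f_j}\le\frac{z_j}{1+z_j},\qquad\text{where }z_j=\sqrt e\,f_j.$$
For every $z\ge0$,
$$\frac{2z}{1+z}-z=3-(1+z)-\frac2{1+z}\le3-2\sqrt2.$$
Apply this to an index with the largest $\nu_j$, and use $\nu_j\le z_j$ for the rest. By (4),
$$\sum_j\nu_j+\max_j\nu_j\le\frac{\sqrt e}2+3-2\sqrt2<0.996.$$
So Lemma 1 applies under the conditioning. Since $(1-o_j)(1-\nu_j)=1-m_j$, we obtain
$$\Pr\Big[\sum_jZ_j<1\Big]\ge\prod_j(1-m_j)\ge\exp\Big(-\sum_{j\ne i}A_j(t)\Big)\ge e^{A_i(t)-1},$$
where the last two steps use (4) and (3). $\square$

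We can now prove the main result.

**Theorem 1.** *For independent items whose values may be correlated with their sizes, with or without cancellation,*
$$ADAPT\le2e\cdot NONADAPT.$$
*Suppose further that each item is given as a finite list of rational (size, value, probability) triples. Then for every $\epsilon>0$, a randomized algorithm running in time polynomial in the input length and $1/\epsilon$ produces a non-adaptive policy of expected value at least $ADAPT/(2e+\epsilon)$.*

*Proof.* By Lemma 4, the probability that item $i$ picks slot $q$ and starts by time $t_q$ is at least
$$\gamma x_qe^{-A_i(t_q)}\cdot e^{A_i(t_q)-1}=\frac{\gamma x_q}{e}.$$
Given the slot, the start time of $i$ is independent of its size, value and cutoff. On this event the item therefore earns at least $g_q$ in expectation. The random list thus earns at least $(\gamma/e)\sum_qx_qg_q$, and some fixed list does at least as well. Lemma 2 gives $ADAPT\le2e(1+2\epsilon)\,NONADAPT$, and we let $\epsilon\to0$.

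Now let the distributions be explicit. With cancellation, an adaptive policy can lower each cutoff to the largest possible size of the item that does not exceed it, and omit the item if there is no such size. This loses no information or value and uses no more space. In both models we may therefore assume that each item has a linear number of possible cutoffs, and that every positive start time is at least the smallest positive size in the input.

A value of $J$ polynomial in the input length and $1/\epsilon$ then suffices to record every insertion in the proof of Lemma 2. Splitting each slot according to its cutoff preserves (2) and the value of the plan. So a feasible plan of value at least $ADAPT$ is found by a polynomial-size linear program, with one variable for each item, grid point and cutoff.

Lemmas 3 and 4 use only upper bounds on the $y_q$. We may therefore round these probabilities down to dyadic rationals with relative error at most $\epsilon$, losing a further factor $1-\epsilon$. Rescaling $\epsilon$ completes the proof. $\square$

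**Note.** A constant below $7$ can be had without Samuels' inequality. Take $\gamma=1/(3+6\epsilon)$. In the proof of Lemma 4 we then have $\sum_iA_i(t)\le2/3$ and $V:=\sum_j\nu_j\le e^{1/3}/3$. Markov's inequality in place of Lemma 1 gives
$$\Pr\Big[\sum_jZ_j<1\Big]\ge(1-V)\prod_j\frac{1-m_j}{1-\nu_j}\ge(1-V)e^Ve^{A_i(t)-2/3}\ge0.85\,e^{A_i(t)-2/3}.$$
The resulting bound on the gap is $3e^{2/3}/0.85<6.9$.

## 5. A lower bound for correlated values

Correlation allows us to give each item its own deadline for starting. In the following instance, an adaptive policy passes over the items whose deadlines have expired, while a list has to insert them.

**Theorem 2.** *With correlated values, the adaptivity gap is at least $e$, with or without cancellation.*

*Proof.* Fix $p,\theta,\zeta\in(0,1)$ and positive integers $L,N$. Put
$$\sigma_k=\tfrac12(2NL)^{k-L-1}\quad(1\le k\le L+1),\qquad\delta_k=NL\,\sigma_k=\tfrac12\sigma_{k+1}\quad(1\le k\le L).$$
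There are $N$ items on each level $k\in[L]$. With probability $\zeta$, an item of level $k$ has size $1-\delta_k\ge3/4$ and value $p/\zeta$. Otherwise its value is $0$, and conditionally on this:

- with probability $1-p$ it has size $\sigma_k$;
- with probability $p$ it *jumps* and has size $\sigma_K$, where $K\in\{k+1,\dots,L+1\}$ satisfies $\Pr[K>m]=\theta^{m-k}$ for $k\le m\le L$.

Such an item earns $p$ in expectation if it starts by time $\delta_k$, and nothing otherwise. A cutoff below $1-\delta_k$ forfeits all of its value, and any other cutoff has no effect. Cancellation is therefore of no use to a list.

Consider the adaptive policy that starts on level 1, inserts items of the current level until one jumps, and then moves to level $K$. It stops on reaching level $L+1$, on running out of items of the current level, or on seeing a positive value. While it is on level $k$, all sizes seen so far are at most $\sigma_k$, so the time is at most $\delta_k$. Each insertion therefore earns $p$ in expectation.

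Let $\zeta\to0$ and then $N\to\infty$. In the limit, each level visited receives $1/p$ insertions on average. Jump lengths are memoryless, so each of the levels $2,\dots,L$ is visited with probability $1-\theta$. The value of the policy thus tends to
$$1+(L-1)(1-\theta)\ge L(1-\theta).$$

Now consider any list. An item of level $k$ always has size at least $\sigma_k$, which exceeds $\delta_m$ for all $m<k$. So an item preceded by one of a higher level earns nothing, and we may delete it. The list is then sorted by level. Let it contain $n_k$ items of level $k$, and put
$$a_k=p\sum_{j<k}n_j\theta^{k-j},\qquad c_k=a_k+pn_k.$$
Then $a_1=0$ and $a_{k+1}=\theta c_k$.

An item of level $j\le k$ has size above $\delta_k$ with probability at least $p\theta^{k-j}$. Hence level $k$ earns at most
$$\sum_{r=0}^{n_k-1}p\,e^{-a_k-pr}\le e^p\,(e^{-a_k}-e^{-c_k}).$$
For every $c\ge0$ we have $e^{-\theta c}-e^{-c}\le(1-\theta)\,c\,e^{-\theta c}\le(1-\theta)/(e\theta)$. Summing over the levels, the list earns at most
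$$e^p\Big(1+\sum_{k<L}(e^{-\theta c_k}-e^{-c_k})\Big)\le e^p\Big(1+\frac{L(1-\theta)}{e\theta}\Big).$$
This bound does not depend on $N$ or $\zeta$. Letting $L\to\infty$ shows that the gap is at least $\theta e^{1-p}$, which tends to $e$ as $\theta\to1$ and $p\to0$. $\square$

## 6. Fixed sets

In this section values are deterministic and there is no cancellation. The value of a fixed set $S$ is
$$\Big(\sum_{i\in S}v_i\Big)\Pr\Big[\sum_{i\in S}s_i\le1\Big],$$
and $FIXED$ denotes the maximum over $S$. The benchmark $ADAPT$ is unchanged, so the adaptive policy keeps what it has earned when it overflows. Inserting $S$ in any order earns at least the value of $S$. Our upper bounds therefore also hold when an adversary prescribes the order in which items are offered.

As in [5], let $\mu_i=\mathbf E[\min\{s_i,1\}]$ and $w_i=v_i\Pr[s_i\le1]$, and define
$$\Phi=\max\Big\{\sum_iw_ix_i:\ \sum_i\mu_ix_i\le2,\ 0\le x_i\le1\Big\}.$$
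We recall why $ADAPT\le\Phi$. Let $x_i$ be the probability that a policy attempts item $i$. The policy earns at most $\sum_iw_ix_i$. The truncated sizes of the attempted items sum to at most $2$, and the expectation of that sum is $\sum_i\mu_ix_i$.

Discard the items with $w_i=0$, and sort the others by nondecreasing $\mu_i/w_i$. Consider a prefix $\{1,\dots,k\}$, and write $W=\sum_{i\le k}w_i$, $M=\sum_{i\le k}\mu_i$ and $\lambda=\mu_k/w_k$. If $\lambda>0$, then
$$\mu_i\le\lambda w_i\quad(i\le k),\qquad M\le\lambda W,\qquad\Phi\le W+\frac{2-M}{\lambda}.\tag{5}$$
The last inequality holds because every feasible $x$ satisfies $\sum_iw_ix_i\le2/\lambda+\sum_i(w_i-\mu_i/\lambda)^+$.

The prefix we choose may be too large for Lemma 1, so we draw a second consequence from (1).

**Lemma 5.** *Let $0<\eta\le\bar M<1$ and $a=(1-\bar M)/\eta$. Suppose that $\mu_i\le\eta$ for all $i\in S$ and that $\sum_{i\in S}\mu_i\le\bar M$. Then $S$ fits with probability at least $1/e$ if $a\ge3/5$, and with probability at least $(1-\eta)^{\bar M/\eta}$ if $a\ge3/4$.*

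*Proof.* The set fits if its truncated sizes sum to less than 1, so we apply (1) to them. Define
$$h(r)=\Big(1-\frac1{a+r}\Big)^r.$$
Consider one product in (1), and let the means in its numerators sum to $r\eta$, where $r\le\bar M/\eta$. Its denominator is at least $(a+r)\eta$. If $r\le1$, the product is at least $1-r/(a+r)\ge h(1)$. If $r\ge1$, Bernoulli's inequality shows that the factor of item $j$ is at least $(1-1/(a+r))^{\mu_j/\eta}$, so the product is at least $h(r)$. It therefore suffices to bound $h$ on $[1,\bar M/\eta]$.

Let $a\ge3/5$ and $z=1/r\le1$. Then
$$(e^z-1)(r+a-1)\ge\Big(1+\frac z2+\frac{z^2}6\Big)\Big(1-\frac{2z}5\Big)=1+\frac z{10}-\frac{z^2}{30}-\frac{z^3}{15}\ge1.$$
This says that $1+1/(r+a-1)\le e^{1/r}$, which is equivalent to $h(r)\ge1/e$.

Let $a\ge3/4$ and $\ell=a+r\ge a+1$. Since $\ln\frac{\ell}{\ell-1}\ge\frac1{\ell-1/2}$,
$$(\ln h)'(r)\le\frac{\ell-a}{\ell(\ell-1)}-\frac1{\ell-1/2}.$$
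The right side has the sign of $a/2-(a-\frac12)\ell$, which is at most $\frac12-a^2<0$. Hence $h(r)\ge h(\bar M/\eta)=(1-\eta)^{\bar M/\eta}$. $\square$

**The algorithm.** Assume $\Phi>0$, and scale the values so that $\Phi=7$. If some item has $w_i\ge1$, return that item alone. Otherwise return the shortest prefix with $W\ge1.9$. Given the $w_i$ and $\mu_i$, this takes $O(n\log n)$ operations.

**Theorem 3.** *For deterministic values without cancellation, the set returned has value at least $\Phi/7$. In particular,*
$$ADAPT\le7\cdot FIXED.$$

*Proof.* A single item $i$ has value $w_i$, so suppose that the algorithm returns a prefix. Then all $w_i<1$ and $1.9\le W<2.9$. Let $P$ be the probability that the prefix fits. Since $v_i\ge w_i$, it suffices to prove $WP\ge1$. If $\lambda=0$ then $P=1$, so assume $\lambda>0$.

Put $\eta=\max\{\lambda,2/7\}$ and $\bar M=2-(7-W)\eta$. By (5), each item of the prefix has $\mu_i\le\eta$. Moreover,
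$$M\le\bar M\le2W/7<1.$$
Here $M\le\bar M$ follows from the last inequality of (5) if $\lambda\ge2/7$, and from the middle one otherwise.

If $\bar M<\eta$, then $\bar M<2/(8-W)<0.4$. Markov's inequality for the truncated sizes gives $P\ge0.6$, so $WP>1$.

From now on let $\eta\le\bar M$. Then $\eta\le2/(8-W)<0.4$, and Lemma 5 applies with
$$a=7-W-1/\eta\ge3.5-W.$$

If $W\ge2.75$, then $a\ge3/5$ and $WP\ge2.75/e>1$.

If $W\le2.75$, then $a\ge3/4$, and so $-\ln P\le F(\eta)$, where
$$F(z)=\big(2-(7-W)z\big)\,c(z),\qquad c(z)=\frac{-\ln(1-z)}z=\sum_{j\ge0}\frac{z^j}{j+1}.$$
On $[2/7,\eta]$ the first factor of $F$ lies in $[0,1]$, while $c\ge1$ and $0\le c'\le1/(1-z)\le5/3$. Thus $F'\le-4+5/3<0$ on this interval, and
$$P\ge e^{-F(2/7)}=(5/7)^W.$$
The function $W(5/7)^W$ is log-concave. It exceeds $1.002$ at $W=1.9$ and $1.08$ at $W=2.75$, so it exceeds $1$ in between. $\square$

For small items we can determine the constant exactly.

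**Theorem 4.** *Let $0<\eta<1/2$. Over instances with deterministic values, no cancellation and all $\mu_i\le\eta$, the supremum of $ADAPT/FIXED$ lies between $2e$ and $2e/(1-2\eta)$.*

*Proof.* For the upper bound, take the longest prefix with $M\le1-\eta$. By Lemma 5 with $\bar M=1-\eta$, it fits with probability at least $1/e$. If it contains all the items, then $W\ge\Phi$. Otherwise $M>1-2\eta$, and (5) gives $\Phi\le2W/M\le2W/(1-2\eta)$. In both cases $FIXED\ge W/e\ge(1-2\eta)\Phi/(2e)$.

For the lower bound, fix $0<p\le\eta/2$ and a large integer $N$, and put $\sigma_k=3^{k-N}p$. Every item has value 1, and there are two kinds:

- For each $k\in[N]$, *chain item* $k$ has size $1-\sigma_k/2$ with probability $p$ and size $\sigma_k$ otherwise.
- Each of $N$ *plain items* has size $2$ with probability $p$ and size $0$ otherwise.

All mean truncated sizes are at most $2p\le\eta$.

An adaptive policy inserts chain items $1,2,\dots$ until one takes its large size. That item fits, because $\sum_{j<k}\sigma_j<\sigma_k/2$. The policy then inserts plain items until one overflows. As $N\to\infty$, its expected value tends to $1/p+(1-p)/p=(2-p)/p$.

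Now take a fixed set of $m$ items. It overflows if a plain item takes its large size. It also overflows if chain item $k$ takes its large size and the set contains a chain item $j>k$, since the latter has size at least $\sigma_j>\sigma_k/2$. So for the set to fit, every item other than its highest chain item must take its small size. The value of the set is therefore at most
$$m(1-p)^{m-1}\le\frac{m\,e^{-pm}}{1-p}\le\frac1{e\,p\,(1-p)}.$$
The supremum of the ratio is thus at least $e(2-p)(1-p)$, and we let $p\to0$. $\square$
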